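# Type-I error of the eigen sign-flip test on polygonal domains, and the billiard flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigen sign-flip test for spatial regression with differential regularization changes signs at random in an eigenbasis of the smoothing matrix. We ask what happens to its level when the errors are heteroscedastic or correlated. We study the finite element test on a polygon, with evenly spread locations, a mesh that is fine relative to a deterministic smoothing parameter, and one Gaussian covariate of Matérn type with smoothness below 3/2. The errors are either independent, in which case we undersmooth, or a second such field, with the two smoothness indices summing to less than 2.

In this setting the test is asymptotically exact if either the covariate or the errors are homogeneous and isotropic at small scales. Otherwise its Type-I error is controlled by the billiard flow of the polygon. We compute the limit on ergodic polygons and, for independent errors, on rational polygons. On every polygon, heteroscedasticity can bring the Type-I error arbitrarily close to one. An elliptical anisotropy shared by covariate and errors makes the test anticonservative whenever some side is oblique to its axes. On almost every rectangle aligned with these axes, and with a finer mesh, the test is instead asymptotically exact. Finally, for a Matérn covariate multiplied by a smooth positive amplitude, a penalty built from its known parameters restores exactness on every polygon.

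*Keywords:* anisotropy, quantum ergodicity, randomization test, roughness penalty, semiparametric regression.

*2020 MSC:* Primary 62G09, Secondary 62M30, 58J51

## 1. Introduction

This work studies the robustness of the eigen sign-flip test of Ferraccioli, Sangalli and Finos [11]. The test concerns the coefficient $\beta$ in the model $z_i=w_i\beta+f(\mathbf p_i)+\epsilon_i$, where $f$ is estimated by Spatial Regression with Partial Differential Equation regularization (SR-PDE) [23]. Smoothing makes the residuals dependent, so the test flips their coordinates in an eigenbasis of the smoothing matrix. The method was extended to other penalized models in [12], and to partial flipping in [3]. To our knowledge, its asymptotic exactness has been studied only for i.i.d. errors.

A main attraction of ordinary sign-flipping is that it tolerates misspecified variances [7, 16]. It is natural to ask which misspecifications are tolerated after the change of basis. The question is relevant to the application in [11], where rainfall and altitude are anisotropic in the same direction. Related spectral randomizations are used in ecology [25], neuroimaging [19] and graph signal processing [4]. They are usually justified by assuming a covariance that is diagonal in the chosen basis. On a bounded domain even a stationary isotropic field need not have this property. The infill theory in [1, 6] covers rough covariates and errors, but concerns estimation of $\beta$.

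We answer the question on polygons, under the design and smoothness assumptions of Section 2. The small-scale variability of the covariate at position $x$ and in direction $\theta$ is described by a function $a(x,\theta)$, and that of the errors by $b(x,\theta)$. Let $\mu$ denote the average over positions and directions, and $\mathcal P$ the long-time average along billiard trajectories. The Type-I error is asymptotically a decreasing function of the ratio $\kappa_n$ between the variances of the flipped and the observed statistic. Theorem 1 shows that

$$\limsup_{n\to\infty}\big|\kappa_n\,\mu(ab)-\mu(a)\mu(b)\big|\le\|\mathcal Pa-\mu(a)\|_{L^2(\mu)}\,\|\mathcal Pb-\mu(b)\|_{L^2(\mu)}. \tag{1}$$

Hence the test is doubly robust: it is asymptotically exact if either $a$ or $b$ is constant. If the billiard is ergodic, it is asymptotically exact if and only if $a$ and $b$ are uncorrelated under $\mu$. Theorem 2 shows that robustness to heteroscedasticity is lost on every polygon. It also shows that a shared elliptical anisotropy inflates the level whenever a side is oblique to its axes. Theorem 3 shows that, with correlated errors and a finer mesh, (1) is attained for $a=b$ on almost every rectangle. The limiting level is thus a discontinuous function of the shape of the domain. Theorem 4 gives a remedy within SR-PDE when the covariate is a Matérn field with known smoothness, anisotropy and spatially varying amplitude.

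Several ingredients are known. The trace formula for the variance of a spatial cross-product appears in [5]. A ratio analogous to $\mu(a)\mu(b)/\mu(ab)$ governs unstudentized permutation tests [8]. The link between eigenfunctions and billiards is quantum ergodicity [15, 24, 26], developed for rational polygons in [17, 21], and Proposition 1 below adapts its commutator argument. Those results concern exact eigenfunctions. We need the eigenvectors of a finite element smoother on scattered locations, which need not be individually close to any eigenfunction. We know of no earlier connection between billiard dynamics and the level of a randomization test.

Section 2 describes the model. Section 3 studies the smoother and its eigenvectors, and Section 4 derives the Type-I error. Section 5 gives examples, and Section 6 discusses the limits of the results.

## 2. Model

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygon of unit area with Lipschitz boundary, possibly with holes. At deterministic locations $\mathbf p_1,\dots,\mathbf p_n\in\Omega$ we observe

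$$z_i=w_i\beta+f(\mathbf p_i)+\epsilon_i,$$

where $f$ is deterministic, and we test $H_0:\beta=\beta_0$. The penalty is $\lambda\int_\Omega(Lf)^2$, where $L=-\nabla\cdot(k\nabla)$ has Neumann boundary conditions and $k$ is smooth and positive on $\overline\Omega$. The usual Laplacian penalty is $k=1$.

### 2.1. Discrete smoother and test

Let $\boldsymbol\psi$ be the vector of linear finite element basis functions on a triangulation of $\Omega$, and $\boldsymbol\Psi$ the matrix of their values at the locations. With $\mathbf R_0=\int\boldsymbol\psi\boldsymbol\psi^\top$ and $\mathbf R_1=\int k\nabla\boldsymbol\psi\nabla\boldsymbol\psi^\top$, put

$$\mathbf H=\boldsymbol\Psi\big(\boldsymbol\Psi^\top\boldsymbol\Psi+n\lambda\mathbf R_1\mathbf R_0^{-1}\mathbf R_1\big)^{-1}\boldsymbol\Psi^\top,\qquad\boldsymbol\Lambda=\mathbf I-\mathbf H .$$

Let $\mathbf U$ be any deterministic $n\times n$ orthogonal matrix of eigenvectors of $\mathbf H$. For a diagonal matrix $\boldsymbol\Pi$ of independent uniform signs, the statistic of [11] is

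$$T_{\boldsymbol\Pi}=\mathbf w^\top\mathbf U\boldsymbol\Pi\mathbf U^\top\boldsymbol\Lambda(\mathbf z-\beta_0\mathbf w).$$

The test of nominal level $\alpha\in(0,1)$ rejects when $P_{\boldsymbol\Pi}(|T_{\boldsymbol\Pi}|\ge|T_{\mathbf I}|)\le\alpha$. We denote by $\alpha_n$ its rejection probability under $H_0$, conditional on $\mathbf w$.

**Remark 1.** For i.i.d. errors, the conditional variance of $T_{\boldsymbol\Pi}$ does not depend on $\boldsymbol\Pi$. Conversely, if an orthogonal $\mathbf U$ has this property for all $\mathbf w$, then $\mathbf U^\top\boldsymbol\Lambda^2\mathbf U$ commutes with every $\boldsymbol\Pi$, so $\mathbf U$ diagonalizes $\mathbf H$. Our results therefore cover every flipping basis with this finite sample property.

### 2.2. Design, covariate and errors

**Assumption 1.** The triangulations are shape regular and quasi-uniform, with mesh size $\delta=\delta_n$. There is a partition of $\Omega$ into sets $\Omega_1,\dots,\Omega_n$ of area $1/n$ such that $|x-\mathbf p_i|\le C\delta$ on $\Omega_i$. The parameter $\lambda=\lambda_n\to0$ is deterministic, and $\delta=O(\lambda^{1/2+\eta})$ for some $\eta>0$.

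For i.i.d. uniform locations, such partitions exist almost surely for large $n$ if $\delta\ge n^{-1/2}(\log n)^{3/4}$ [14]. Thus $\lambda=n^{-t}$ is allowed for every $t\in(0,1)$.

We use nonstationary fields of the type introduced in [13]. Let $Z_j$ be finitely many independent centered stationary Gaussian fields with covariances $(2\pi)^{-2}\int e^{ix\cdot\xi}\phi_j(\xi)\,d\xi$, where

$$\phi_j(\xi)\le C(1+|\xi|)^{-2\nu-2},\qquad\lim_{t\to\infty}t^{2\nu+2}\phi_j(t\theta)=a_j(\theta)\quad(\theta\in S^1).$$

For real $m_j\in C_c^\infty(\mathbb R^2)$, we call $\sum_jm_jZ_j$ a field with *smoothness* $\nu$ and *profile*

$$a(x,\theta)=\sum_jm_j(x)^2a_j(\theta),\qquad(x,\theta)\in\Omega\times S^1 .$$

An isotropic Matérn field has constant profile. A Matérn field with positive definite anisotropy matrix $\mathbf K$ has profile proportional to $(\theta^\top\mathbf K\theta)^{-\nu-1}$. Let $\mu$ be the uniform probability on $\Omega\times S^1$, and write $\mu(a)=\int a\,d\mu$ and $\|a\|_\mu^2=\mu(a^2)$.

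**Assumption 2.** We have $f\in H^2(\Omega)$ and $w_i=W(\mathbf p_i)$, where $W$ has smoothness $\nu\in(0,3/2)$ and profile $a$. The errors are independent of $W$ and are of one of two types.

- **(C)** $\epsilon_i=W'(\mathbf p_i)$, where $W'$ has smoothness $\nu'\in(0,3/2)$ and profile $b$, and $\nu+\nu'<2$.
- **(I)** $\epsilon_i=\sigma(\mathbf p_i)\zeta_i$, where $\sigma$ is continuous on $\overline\Omega$ and the $\zeta_i$ are independent, with mean zero, unit variance and uniformly bounded fourth moments. Moreover $f$ satisfies the boundary conditions of $L$, and $n\lambda^\gamma\to0$ for some $\gamma<\min\{3/2,(7-2\nu)/4\}$. In this case we put $b=\sigma^2$ and $\nu'=-1$.

In both cases $\mu(ab)>0$.

The bound on $\gamma$ exceeds one, so (I) is compatible with Assumption 1. For an exponential covariate ($\nu=1/2$), it allows $\lambda=n^{-t}$ with $2/3<t<1$.

### 2.3. Billiard flow

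The billiard flow moves $(x,\theta)$ along a straight line, with specular reflection at the sides. It is defined for all times outside a null set, and it preserves $\mu$. Let $\mathcal P$ be the orthogonal projection of $L^2(\mu)$ onto the invariant functions. The polygon is *ergodic* if $\mathcal Pa=\mu(a)$ for every $a$. It is *rational* if the linear reflections in its sides generate a finite group $\mathcal G$.

We use two results of [18]. On a rational polygon, $\mathcal Pa(x,\theta)$ is almost everywhere the average of $a$ over $\Omega\times\mathcal G\theta$. Among simple polygons with a given number of vertices, the ergodic ones contain a dense $G_\delta$ set. The preprint [22] states that every triangle with an angle irrational relative to $\pi$ is ergodic; our proofs do not use it.

## 3. Asymptotic properties

Assumptions 1 and 2 hold from now on. Put $h=\lambda^{1/4}$. We write $\|\cdot\|$ for $L^2$ norms and operator norms, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|_t$ for the norm of $H^t$. Fix $s\in(0,1/2)$, different from $\nu$ and $\nu'$, and so close to $1/2$ that

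$$(\delta/h)^{2s}=o(h),\qquad\delta^{2s}=O(h^2),\qquad(\nu-s)_++(\nu'-s)_+<1, \tag{2}$$

and, in case (I), $nh^{6-2(\nu-s)_+}\to0$.

On a Lipschitz domain, the Neumann operator $1+L$ is an isomorphism from $H^{1+s}$ onto the dual of $H^{1-s}$. For $k=1$ see [10]; the general case follows on dividing test functions by $k$. By interpolation, $H^{1-s}$ is the domain of $(1+L)^{(1-s)/2}$. Hence

$$\|v\|_{1+s}\asymp\|(1+L)^{(1+s)/2}v\|,\qquad v\in H^{1+s}(\Omega). \tag{3}$$

### 3.1. The smoother

Identify $\mathbb R^n$ with the functions that are constant on each $\Omega_i$, and let $Jv=\sum_iv(\mathbf p_i)1_{\Omega_i}$. Extend $\mathbf H$ by zero on the orthogonal complement of $\mathbb R^n$, obtaining an operator $S_n$ on $L^2(\Omega)$. Put $\Lambda=I-S_n$ and $S=(1+h^4L^2)^{-1}$.

**Lemma 1.** (a) $\|S_n-S\|\le C(\delta/h)^{2s}=o(h)$.

(b) For $v\in H^{1+s}(\Omega)$ we have $\|\Lambda^{1/2}Jv\|\le Ch^{1+s}\|v\|_{1+s}$. For fixed $v$ in the domain of $L$ we have $\|\Lambda^{1/2}Jv\|=O(h^2)$.

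**Proof.** For a finite element function $g$, and for $v\in H^{1+t}$ with fixed $t\in(0,1]$,

$$\|Jg-g\|\le C\delta\|\nabla g\|,\qquad\|Jv-v\|\le C\delta\|v\|_{1+t}. \tag{4}$$

Indeed, let $B_x$ be the ball of radius $C\delta$ about $x$. The inverse inequality gives $|Jg(x)-g(x)|\le C\|\nabla g\|_{L^2(B_x\cap\Omega)}$. After extending $v$ to $\mathbb R^2$, the scaled Sobolev embedding gives $|Jv(x)-v(x)|\le C\|\nabla v\|_{L^2(B_x)}+C\delta^t|\nabla v|_{H^t(B_x)}$. Squaring and integrating in $x$ proves (4).

(a) Let $P_\delta$ be the $L^2$ projection onto the finite element space, and $L_\delta$ the Galerkin version of $L$. With $J$ restricted to that space,

$$S_n=J(J^*J+h^4L_\delta^2)^{-1}J^*,\qquad\|\Lambda^{1/2}y\|^2=\min_g\big\{\|y-Jg\|^2+h^4\|L_\delta g\|^2\big\}. \tag{5}$$

Let $G=(1+h^4L_\delta^2)^{-1/2}$ and $N=JG$. By (4), $\|N-G\|\le C\delta/h$. Therefore

$$S_n=N(I+N^*N-G^2)^{-1}N^*=G^2P_\delta+O(\delta/h).$$

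Next let $R=(1+h^2L)^{-1}$ and $R_\delta=(1+h^2L_\delta)^{-1}P_\delta$. Galerkin orthogonality, finite element approximation [2] and (3) give

$$0\le((R-R_\delta)y,y)=\min_g\Big\{\|Ry-g\|^2+h^2\!\int k|\nabla(Ry-g)|^2\Big\}\le Ch^2\delta^{2s}\|Ry\|_{1+s}^2\le C(\delta/h)^{2s}\|y\|^2 .$$

The operators $S$ and $G^2P_\delta$ result from applying $t\mapsto t^2/\{t^2+(1-t)^2\}$ to $R$ and $R_\delta$. The denominator is at least $1/2$, so $\|S-G^2P_\delta\|\le C\|R-R_\delta\|$.

(b) Put $v'=Rv$. By (3), $\|v-v'\|=h^2\|Lv'\|\le Ch^{1+s}\|v\|_{1+s}$ and $\|v'\|_{1+s}\le C\|v\|_{1+s}$. Let $g$ be the Ritz projection of $v'$ with the same mean. Then $L_\delta g=P_\delta Lv'$ and $\|\nabla g\|\le C\|\nabla v'\|$. The Aubin–Nitsche argument gives $\|v'-g\|\le C\delta^{2s}\|v'\|_{1+s}$. Insert this $g$ in (5), with $y=Jv$, and use (4) and (2). For the second claim take $v'=v$. $\square$

We next describe operators through functions of position and frequency. Use the normalized Schatten norms and pairing

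$$|X|_p=\{(2\pi h)^2\operatorname{tr}|X|^p\}^{1/p},\qquad|X|_\infty=\|X\|,\qquad\langle X,Y\rangle=(2\pi h)^2\operatorname{tr}(XY^*),$$

and write $X\simeq Y$ if $|X-Y|_2\to0$. Let $e_\xi(x)=e^{ix\cdot\xi/h}$ and $\mathcal H=L^2(\Omega\times\mathbb R^2)$. For $c\in\mathcal H$, let $\operatorname{Op}(c):L^2(\mathbb R^2)\to L^2(\Omega)$ have kernel

$$(2\pi h)^{-2}\int c(x,\xi)e_\xi(x-y)\,d\xi=h^{-2}\check c\big(x,(x-y)/h\big),$$

where $\check c$ is the inverse Fourier transform in $\xi$. By Plancherel's theorem, $\operatorname{Op}$ is unitary from $\mathcal H$ onto the Hilbert–Schmidt operators with norm $|\cdot|_2$. Let $Q(c)$ be the restriction of $\operatorname{Op}(c)$ to $L^2(\Omega)$, so that $|Q(c)|_2\le\|c\|$. Operators on $L^2(\Omega)$ are extended by zero to $L^2(\mathbb R^2)$ when necessary.

Finally, put $\varrho(x,\xi)=k(x)^{1/2}|\xi|$ and $\Xi=(S_n^{-1}-I)^{1/4}$, with eigenvalues in $[0,\infty]$. Then $\Lambda=\ell(\Xi)$, where $\ell(t)=t^4/(1+t^4)$.

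**Lemma 2.** Let $c\in\mathcal H$, let $m$ be a bounded function on $\Omega$, and let $\psi$ be real and continuous on $[0,\infty]$.

(a) $Q(c)\simeq\operatorname{Op}(c)$, $Q(c)^*\simeq Q(\bar c)$ and $Q(c)m\simeq Q(mc)$.

(b) For fixed $\xi$ and $g\in L^2(\Omega)$, we have $\|\psi(\Xi)(ge_\xi)-\psi(\varrho(\cdot,\xi))ge_\xi\|\to0$. Moreover $\psi(\Xi)Q(c)\simeq Q(c)\psi(\Xi)\simeq Q(\psi(\varrho)c)$. The same holds with $hL^{1/2}$ in place of $\Xi$.

(c) If $\psi$ vanishes near $\infty$, then $\psi(\Xi)\simeq Q(\psi(\varrho))$.

**Proof.** (a) By density we may assume $\check c\in C_c^\infty(\Omega\times\mathbb R^2)$. For small $h$ the kernel is then supported in $\Omega\times\Omega$. Replacing the first argument $x$ of $\check c$ by $y$ changes the operator by $O(h)$ in $|\cdot|_2$. This proves the first two claims. The third follows from $mQ(c)=Q(mc)$ by taking adjoints.

(b) Lemma 1(a) gives $\|\psi(\Xi)-\psi(hL^{1/2})\|\to0$. For $g\in C_c^\infty(\Omega)$,

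$$(1+h^2L)\{(1+\varrho^2)^{-1}ge_\xi\}=ge_\xi+O(h).$$

This proves the first claim for $\psi(t)=(1+t^2)^{-1}$, for all $g$ by density. The claim extends to polynomials in this function, and then to all $\psi$ by uniform approximation. For bounded $X$ we have $X\operatorname{Op}(c)=\operatorname{Op}(c')$, with $c'(\cdot,\xi)=e_{-\xi}X\{c(\cdot,\xi)e_\xi\}$. Dominated convergence gives the rule for left multiplication, and adjoints give the other.

(c) Weyl's law states that $(2\pi h)^2$ times the number of eigenvalues of $hL^{1/2}$ below $t$ tends to the volume of $\{\varrho\le t\}$. The ordered eigenvalues of $S_n$ and $S$ differ by $o(1)$ uniformly, so $|\psi(\Xi)|_2^2\to\|\psi(\varrho)\|^2$. Also $\psi(\Xi)=\operatorname{Op}(c_n)$, with $c_n(\cdot,\xi)=e_{-\xi}\psi(\Xi)e_\xi$. By (b) and dominated convergence, $\langle\psi(\Xi),\operatorname{Op}(\psi(\varrho))\rangle$ has the same limit. Expanding the squared distance proves the claim. $\square$

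### 3.2. Covariance operators

Let $A$ be the covariance operator of $h^{-\nu-1}\Lambda^{1/2}JW$ on $L^2(\Omega)$. In case (C), define $B$ in the same way from $W'$ and $\nu'$. In case (I), put $B=\Lambda^{1/2}(J\sigma)^2\Lambda^{1/2}$. Its restriction to $\mathbb R^n$ is the covariance operator of $n^{1/2}\Lambda^{1/2}\boldsymbol\epsilon$.

Write $r_\nu(t)=\ell(t)t^{-2\nu-2}$. Radial functions such as $r_\nu$ are evaluated at $|\xi|$ unless another argument is shown, and profiles at $(x,\xi/|\xi|)$. A *cutoff* is a continuous function $\chi$ with values in $[0,1]$ and compact support in $(0,\infty)$. A quantity is *negligible* if the upper limit in $n$ of its modulus tends to zero as $\chi\uparrow1$.

**Lemma 3.** Let $1\le p<\infty$ and $1/p>\nu-s$.

(a) $A=\sum_j\operatorname{Op}(g_{jn})\operatorname{Op}(g_{jn})^*$, where $g_{jn}\to g_j=m_j\{\ell(\varrho)|\xi|^{-2\nu-2}a_j\}^{1/2}$ in $\mathcal H$.

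(b) $|A|_p=O(1)$ and $\|A\|=O(h^{-2(\nu-s)_+})$.

(c) Let $k=1$ and $A^\chi=\sum_j\operatorname{Op}(\chi^{1/2}g_j)\operatorname{Op}(\chi^{1/2}g_j)^*$. Then $A^\chi\simeq Q(\chi r_\nu a)$, and $|A-A^\chi|_p$ is negligible.

In case (C) the same statements hold for $B$, with $\nu'$ and $b$.

**Proof.** (a) Put $\phi_{jh}(\xi)=h^{-2\nu-2}\phi_j(\xi/h)\le C(h+|\xi|)^{-2\nu-2}$. The spectral representation of $Z_j$ gives the factorization, with

$$g_{jn}(\cdot,\xi)=\phi_{jh}(\xi)^{1/2}e_{-\xi}\Lambda^{1/2}J(m_je_\xi).$$

For each $\xi\ne0$ this converges to $g_j(\cdot,\xi)$, by Lemma 2(b) and $\delta/h\to0$. Lemma 1(b) gives

$$\|g_{jn}(\cdot,\xi)\|^2\le C(h+|\xi|)^{-2\nu-2}\min\{1,(h+|\xi|)^{2+2s}\}. \tag{6}$$

Since $0<\nu<1+s$, dominated convergence applies.

(b) Split the frequencies into $E_0=\{h+|\xi|\ge1\}$ and $E_i=\{2^{-i}\le h+|\xi|<2^{1-i}\}$ for $i\ge1$. The latter set is empty unless $2^i<2/h$. Let $A_i$ be the contribution of $E_i$ to $A$. We have

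$$\operatorname{Op}(g_{jn}1_{E_i})y=\Lambda^{1/2}J(m_jv),$$

where $v$ is obtained from $y$ by the Fourier multiplier $(\phi_{jh}^{1/2}1_{E_i})(h\,\cdot)$. For $i\ge1$, Lemma 1(b) bounds its norm by $C2^{i(\nu-s)}\|y\|$. For $i=0$, (4) with $t=\min(\nu,1)$ bounds it by $C(1+\delta h^{-1-t})\|y\|\le C\|y\|$. Together with (6), this gives

$$\|A_i\|\le C4^{i(\nu-s)},\qquad|A_i|_1\le C4^{i(\nu-s-1)},\qquad|A_i|_p\le C4^{i(\nu-s-1/p)}. \tag{7}$$

Summing over $i$ proves (b).

(c) When $k=1$, we have $A^\chi=\sum_jQ(m_j\chi r_\nu a_j)m_j$, so Lemma 2(a) gives the first claim. By (a) and the Cauchy–Schwarz inequality, $|A-A^\chi|_1$ is negligible. Each summand of $A^\chi$ is a Fourier multiplier between two bounded functions, and $r_\nu(t)\le\min(t^{2-2\nu},t^{-2\nu-2})$. Its dyadic pieces in $|\xi|$ therefore satisfy (7), uniformly in $\chi$. So $|A-A^\chi|_{p'}$ is uniformly bounded for some $p'>p$. Interpolation between $1$ and $p'$ completes the proof. $\square$

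### 3.3. The eigenvectors

Normalize the columns of $\mathbf U$ in $L^2(\Omega)$, and complete them to an orthonormal basis $(u_l)$. Every $u_l$ is an eigenvector of $S_n$. Let $\mathcal DX$ be the diagonal part of $X$ in this basis. The map $\mathcal D$ contracts each norm $|\cdot|_p$, and is an orthogonal projection for $p=2$. It commutes with multiplication by $\psi(\Xi)$, and it annihilates every commutator $[S_n,X]$.

Extend the billiard flow to $\Omega\times\mathbb R^2$ by regarding $\xi$ as the velocity.

**Proposition 1.** Let $k=1$ and $c\in\mathcal H$.

(a) If $c$ depends only on $|\xi|$, then $\mathcal DQ(c)\simeq Q(c)$.

(b) If $c$ is orthogonal to all invariant functions in $\mathcal H$, then $\mathcal DQ(c)\simeq0$.

**Proof.** Part (a) follows from Lemma 2(c) and density, since $\psi(\Xi)$ is diagonal.

For (b), consider the closed subspace $\mathcal N=\{c\in\mathcal H:\mathcal DQ(c)\simeq0\}$. Let $\mathcal O$ be an open disc centered on a side, such that $\mathcal O\cap\Omega$ is a half-disc. Choose coordinates in which the side lies on $\{x_2=0\}$, and write $x^\sharp=(x_1,-x_2)$. Call $c$ symmetric if $c(x^\sharp,\xi^\sharp)=c(x,\xi)$.

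For symmetric $c$ with $\check c\in C_c^\infty(\mathcal O\times\mathbb R^2)$, let $X$ be the operator on $L^2(\Omega)$ with kernel

$$X(x,y)=h^{-2}\check c\Big(x,\frac{x-y}h\Big)+h^{-2}\check c\Big(x,\frac{x-y^\sharp}h\Big).$$

Then $|X|_2=O(1)$. For small $h$, this expression is supported in $\mathcal O\times\mathcal O$, and it is even in both $x_2$ and $y_2$. It therefore satisfies the Neumann condition in each variable, and $[L,X]$ has kernel $(\Delta_y-\Delta_x)X(x,y)$.

Write $z$ for the second argument of $\check c$. The terms containing $\Delta_z\check c$ cancel. Thus $h[L,X]$ has a kernel of the same form as $X$, with $\check c$ replaced by $-2\nabla_x\cdot\nabla_z\check c-h\Delta_x\check c$. The reflected term vanishes unless $x$ is within $O(h)$ of the side, so it contributes $O(h^{1/2})$ in $|\cdot|_2$. Hence

$$h[L,X]\simeq Q(-2i\,\xi\cdot\nabla_xc).$$

Comparing matrix entries in an eigenbasis of $L$ gives

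$$h^{-1}[S,X]=-(h^2LS)\,h[L,X]\,S-S\,h[L,X]\,(h^2LS).$$

By Lemma 2(b), the right side is $\simeq Q(4i\omega\,\xi\cdot\nabla_xc)$, where $\omega=|\xi|^2(1+|\xi|^4)^{-2}$. By Lemma 1(a), the left side is $\simeq h^{-1}[S_n,X]$, whose diagonal is zero. Thus $\omega\,\xi\cdot\nabla_xc\in\mathcal N$.

Radial truncation of $\check c$ in $z$ extends this conclusion to every symmetric $c\in C_c^\infty(\mathcal O\times(\mathbb R^2\setminus\{0\}))$. Replacing $c$ by $c/\omega$ gives $\xi\cdot\nabla_xc\in\mathcal N$. For a disc $\mathcal O\subset\Omega$ the same argument applies, with no symmetry condition and no reflected term.

Now let $d\perp\mathcal N$. On interior discs, $\xi\cdot\nabla_xd=0$ in distributions for $\xi\ne0$. On boundary discs, the symmetric extension of $d$ solves the same equation, because antisymmetric test functions contribute zero. In either case, $d$ is almost everywhere constant along billiard segments within the disc. Countably many such discs cover $\overline\Omega$ except for the vertices. Almost every trajectory avoids the vertices, so on a bounded time interval it splits into finitely many of these segments. Hence $d$ is invariant, which proves (b). $\square$

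## 4. Hypothesis testing

### 4.1. The observed and the flipped variance

Fix conjugate exponents $p,q$. In case (I) take $(p,q)=(1,\infty)$. In case (C) take both finite, with $1/p>\nu-s$ and $1/q>\nu'-s$, as (2) allows. Lemma 3 and (2) give

$$|A|_p|B|_q=O(1),\qquad\tau_n:=h^2\|A\|\,\|B\|\to0 .$$

The nonnegative numbers

$$V_n=\langle A,B\rangle,\qquad V_n^*=\langle\mathcal DA,B\rangle$$

are therefore bounded. Put $\kappa_n=V_n^*/V_n$ and

$$F(t)=2\Phi(-c_\alpha\sqrt t),\qquad c_\alpha=\Phi^{-1}(1-\alpha/2),$$

where $\Phi$ is the standard normal distribution function. The function $F$ is decreasing, with $F(0)=1$ and $F(1)=\alpha$.

**Proposition 2.** If $\liminf V_n>0$, then $\alpha_n=F(\kappa_n)+o_P(1)$.

**Proof.** Put $v_n=h^{2\nu'+2}$ in case (C) and $v_n=1/n$ in case (I). Let

$$x=h^{-\nu-1}\Lambda^{1/2}JW,\qquad y=v_n^{-1/2}\Lambda^{1/2}\boldsymbol\epsilon,\qquad y_0=v_n^{-1/2}\Lambda^{1/2}Jf,$$

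and write $\Pi$ for $\mathbf U\boldsymbol\Pi\mathbf U^\top$. Under $H_0$, the statistic is a fixed positive multiple of $t_\Pi=2\pi h\,(x,\Pi(y+y_0))$.

The term containing $y_0$ has second moment at most $Ch^2\|A\|\|y_0\|^2$. By Lemmas 1(b) and 3(b), this is $O(h^{2\{1-(\nu-s)_+-(\nu'-s)\}})$ in case (C), and $O(nh^{6-2(\nu-s)_+})$ in case (I). Both tend to zero, so we may omit $y_0$ when computing limit laws.

Given $y$ and two flips $\Pi,\Pi'$, the pair $(t_\Pi,t_{\Pi'})$ is then centered Gaussian, with covariance $(2\pi h)^2(A\Pi y,\Pi'y)$. This is a quadratic form in independent standardized variables with bounded fourth moments. For fixed flips, its variance is at most

$$Ch^2|B^{1/2}\Pi'A\Pi B^{1/2}|_2^2\le C\tau_n|A|_p|B|_q\to0. \tag{8}$$

Its mean is $\boldsymbol\pi^\top\mathbf M\boldsymbol\pi'$, where $\boldsymbol\pi,\boldsymbol\pi'$ are the sign vectors and $M_{ll'}=(2\pi h)^2(Au_l,u_{l'})(Bu_l,u_{l'})$ for $l,l'\le n$.

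As an entrywise product of positive semidefinite matrices, $\mathbf M$ is positive semidefinite, with $\|\mathbf M\|\le C\tau_n$. Also $\mathbf 1^\top\mathbf M\mathbf 1=V_n$ and $\operatorname{tr}\mathbf M=V_n^*$, so that $\operatorname{tr}\mathbf M^2\to0$. For independent uniform sign vectors it follows that

$$\boldsymbol\pi^\top\mathbf M\boldsymbol\pi=V_n^*+o_P(1),\qquad\boldsymbol\pi^\top\mathbf M\boldsymbol\pi'=o_P(1).$$

Pass to any subsequence along which $V_n\to V>0$ and $V_n^*\to V^*$. We have shown that $t_I$ converges in law to $N(0,V)$. For independent random flips, $(t_\Pi,t_{\Pi'})$ converges to two independent $N(0,V^*)$ variables. By Hoeffding's criterion [20, Theorem 15.2.3], the randomization distribution converges weakly in probability to $N(0,V^*)$. The rejection event thus differs from $\{|t_I|>c_\alpha\sqrt{V^*}\}$ by an event of vanishing probability, also when $V^*=0$. Hence $E\alpha_n\to F(V^*/V)$.

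Finally, let $y'$ come from an independent copy of the errors. The bound (8) also controls the second moment of $(2\pi h)^2(Ay,y')$. The two observed statistics, computed with the same covariate, are therefore asymptotically independent. So $E\alpha_n^2\to F(V^*/V)^2$, which gives convergence in probability. $\square$

Put $r=(r_\nu r_{\nu'})^{1/2}$ and $c_0=\int_{\mathbb R^2}r^2\,d\xi$, which is finite and positive. For real $a,b\in L^2(\mu)$ define

$$\Gamma_n(a,b)=c_0^{-1}\operatorname{Re}\langle\mathcal DQ(ra),Q(rb)\rangle .$$

This form is symmetric and bilinear, and $|\Gamma_n(a,b)|\le\|a\|_\mu\|b\|_\mu$.

**Proposition 3.** If $k=1$, then $V_n\to c_0\,\mu(ab)$ and $V_n^*=c_0\,\Gamma_n(a,b)+o(1)$.

**Proof.** Let $\mathcal M$ be either the identity or $\mathcal D$. Take cutoffs $\chi,\chi'$ with $\chi'=1$ on the support of $\chi$, and write $\approx$ for equality up to a negligible quantity.

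In case (C), Lemma 3 and Hölder's inequality give $\langle\mathcal MA,B\rangle\approx\langle\mathcal MA^\chi,B^{\chi'}\rangle$. In case (I), Lemma 2(b) applied to the left factors of $A^\chi$ gives $|A^\chi-\chi'(\Xi)A^\chi|_1\to0$. Hence $\langle\mathcal MA,B\rangle\approx\langle\mathcal MA^\chi,\chi'(\Xi)B\rangle$. Since $J\sigma\to\sigma$ uniformly, Lemma 2 gives $\chi'(\Xi)B\simeq Q(\chi'\ell\sigma^2)$. In both cases, therefore,

$$\langle\mathcal MA,B\rangle\approx\langle\mathcal MQ(\chi r_\nu a),Q(\chi'r_{\nu'}b)\rangle .$$

With $\psi=\chi'r_\nu/r$ we have $Q(\chi r_\nu a)\simeq\psi(\Xi)Q(\chi ra)$. Move $\psi(\Xi)$ through $\mathcal M$ and to the other side of the pairing. The right side becomes

$$\langle\mathcal MQ(\chi ra),Q(\chi'^2rb)\rangle+o(1)\approx\langle\mathcal MQ(ra),Q(rb)\rangle .$$

For $\mathcal M=\mathcal D$ this is the second claim. For the identity, Lemma 2(a) gives the limit $c_0\,\mu(ab)$. $\square$

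### 4.2. Type-I error on a general polygon

**Theorem 1.** Let Assumptions 1 and 2 hold, with the Laplacian penalty. For every choice of the eigenvector matrices $\mathbf U$, we have $\alpha_n=F(\kappa_n)+o_P(1)$, and $\kappa_n$ satisfies (1). In particular:

(a) If $a$ or $b$ is constant, then $\alpha_n\to\alpha$ in probability.

(b) Suppose that $\Omega$ is ergodic, or that $\Omega$ is rational and one of $a,b$ does not depend on $\theta$. Then, in probability,

$$\alpha_n\to2\Phi\left(-c_\alpha\sqrt{\frac{\mu(a)\mu(b)}{\mu(ab)}}\right). \tag{9}$$

**Proof.** Propositions 2 and 3 give the first claim, with $\kappa_n\,\mu(ab)=\Gamma_n(a,b)+o(1)$. By Proposition 1(a), $\Gamma_n(1,d)\to\mu(d)$ for every $d\in L^2(\mu)$. The flow preserves $|\xi|$, so $r(a-\mathcal Pa)$ is orthogonal to the invariant functions. Proposition 1(b) then gives $\Gamma_n(a-\mathcal Pa,d)\to0$, and likewise for $b$. By bilinearity,

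$$\Gamma_n(a,b)=\mu(a)\mu(b)+\Gamma_n\big(\mathcal Pa-\mu(a),\mathcal Pb-\mu(b)\big)+o(1),$$

which proves (1). Under (a) or (b), one of $\mathcal Pa,\mathcal Pb$ is constant, by Section 2.3. Under (a), moreover, $\mu(ab)=\mu(a)\mu(b)$. $\square$

The next result needs no hypothesis on the dynamics.

**Theorem 2.** Let Assumptions 1 and 2 hold, with the Laplacian penalty.

(a) For every $\Omega$ and every $\alpha'<1$, there is a smooth positive function $m$ on $\overline\Omega$ with the following property. If $W$ is $m$ times an isotropic Matérn field, and the errors are of type (I) with $\sigma=m$, then $P(\alpha_n>\alpha')\to1$.

(b) In case (C), let $a\propto(\theta^\top\mathbf K\theta)^{-\nu-1}$ and $b\propto(\theta^\top\mathbf K\theta)^{-\nu'-1}$, with the same positive definite $\mathbf K$. If some side of $\Omega$ is not parallel to an eigenvector of $\mathbf K$, then $P(\alpha_n>\alpha')\to1$ for some $\alpha'>\alpha$.

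**Proof.** The proof of Theorem 1 gives

$$\limsup\Gamma_n(a,a)\le\|\mathcal Pa\|_\mu^2. \tag{10}$$

(a) Let $d$ be the indicator of a disc of radius $\rho$, at distance greater than a fixed $t_0>0$ from $\partial\Omega$. The average of $d$ along a trajectory of length $t_0$ is at most $2\rho/t_0$, and its mean is $\mu(d)$. Time averaging does not change $\mathcal Pd$. Hence $\|\mathcal Pd\|_\mu^2\le(2\rho/t_0)\|d\|_\mu^2$. Take $\rho$ small, and approximate $d$ in $L^2$ by a smooth positive $m^2$. By (10), $\limsup\kappa_n$ can be made arbitrarily small.

(b) Put $I_n(d,d')=\mu(dd')-\Gamma_n(d,d')$. For sets of directions $E\subset E'$,

$$I_n(1_E,1_{E'})=\Gamma_n(1_E,1-1_{E'})+o(1).$$

The first term on the right is nonnegative. Indeed, $Q(r1_E)$ and $Q(r(1-1_{E'}))$ are compressions of nonnegative Fourier multipliers, so their diagonals are nonnegative. Approximation by step functions now gives $\liminf I_n(d,d')\ge0$ whenever $d,d'$ are positive, continuous, nonincreasing functions of $\theta^\top\mathbf K\theta$.

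For small $c>0$, both $a$ and $b-ca$ are such functions. By (10),

$$\liminf I_n(a,b)\ge c\liminf I_n(a,a)\ge c\,\|a-\mathcal Pa\|_\mu^2 .$$

If $a=\mathcal Pa$, then $\theta^\top\mathbf K\theta$ is invariant under the reflection in every side. Each reflection then commutes with $\mathbf K$, so every side is parallel to an eigenvector. This is excluded, and hence $\limsup\kappa_n<1$. $\square$

### 4.3. Type-I error on a rectangle

Call $\vartheta$ Diophantine if $\operatorname{dist}(N\vartheta,\mathbb Z)\ge cN^{-d}$ for some $c>0$, $d\ge1$ and all integers $N\ge1$. Almost every real number is Diophantine, as is every algebraic irrational.

**Theorem 3.** Let Assumptions 1 and 2(C) hold, with the Laplacian penalty and $\delta=O(\lambda^{3/4+\eta})$ for some $\eta>0$. Let $\Omega$ be a rectangle whose squared aspect ratio is Diophantine. Then

$$\kappa_n\to\mu(\mathcal Pa\,\mathcal Pb)/\mu(ab).$$

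In particular, (1) is an equality when $a=b$. If the profiles are those of Theorem 2(b), and the sides are parallel to eigenvectors of $\mathbf K$, then $\alpha_n\to\alpha$ in probability.

**Proof.** Write $\Omega=(0,l)\times(0,1/l)$ and $\vartheta=l^4$. By Section 2.3, $r\mathcal Pa$ depends only on $\xi$ and is even in each coordinate. Since $\Gamma_n(a,b)=\Gamma_n(\mathcal Pa,\mathcal Pb)+o(1)$, it suffices to prove $\mathcal DQ(c)\simeq Q(c)$ for real functions $c(\xi)$ with this symmetry. By density we may take $c$ continuous, with compact support in $\mathbb R^2\setminus\{0\}$.

The normalized eigenfunctions of $L$ are $v_j\propto\cos(\pi j_1x_1/l)\cos(\pi j_2lx_2)$, for $j_1,j_2\ge0$. Their eigenvalues are $E_j=\pi^2l^{-2}(j_1^2+\vartheta j_2^2)$. Put $\xi_j=\pi h(j_1/l,j_2l)$, and consider the indices with $\xi_j$ in the support of $c$. Taking $s$ close to $1/2$, Lemma 1(a) gives $\|S_n-S\|=o(h^{2+\varepsilon})$ for some $\varepsilon\in(0,1)$.

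Call $j$ bad if $|E_j-E_{j'}|\le h^\varepsilon$ for some $j'\ne j$. A standard divisor count shows that bad indices are rare; see [9] for much finer results. For small $h$, the integers $N_i=j_i^2-j_i'^2$ are nonzero, are $O(h^{-2})$, and satisfy $|N_1+\vartheta N_2|\le Ch^\varepsilon$. By the Diophantine condition, the possible values of $N_2$ are separated by a constant times $h^{-\varepsilon/d}$. There are thus $O(h^{-2+\varepsilon/d})$ of them, and each determines $N_1$. By the divisor bound, each $N_i$ is a difference of two squares in at most $h^{-o(1)}$ ways. So $o(h^{-2})$ indices are bad.

For any other $j$, the eigenvalue $(1+h^4E_j^2)^{-1}$ of $S$ is simple. Its distance from the rest of the spectrum is at least a constant times $h^{2+\varepsilon}$. Perturbation of the spectral projection shows that some member of the basis $(u_l)$ equals $\pm v_j+o(1)$, uniformly in $j$.

Next, Plancherel's theorem gives, uniformly in $\xi$,

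$$\|Q(c)e_\xi-c(\xi)e_\xi\|^2\le(2\pi)^{-2}\int|c(\xi+h\zeta)-c(\xi)|^2\,|\widehat{1_\Omega}(\zeta)|^2\,d\zeta\to0 .$$

Each $v_j$ is a bounded combination of four waves $e_\xi$ with $c(\xi)=c(\xi_j)$. Hence $(Q(c)v_j,v_j)=c(\xi_j)+o(1)$ uniformly. As $\|Q(c)\|\le\sup|c|$, we obtain

$$\liminf|\mathcal DQ(c)|_2^2\ge\lim\,(2\pi h)^2\sum_jc(\xi_j)^2=\|c\|^2 .$$

Since $|Q(c)|_2\le\|c\|$ and $\mathcal D$ is an orthogonal projection, $\mathcal DQ(c)\simeq Q(c)$. For the last assertion of the theorem, note that $\mathcal Pa=a$ and $\mathcal Pb=b$. $\square$

### 4.4. A penalty matched to the covariate

The differential operator in SR-PDE can be chosen by the user. We now choose it so that $A$ is asymptotically diagonal. The test keeps the finite sample property of Remark 1.

**Theorem 4.** Let $W=mZ$, where $m$ is smooth and positive on $\overline\Omega$, and $Z$ is stationary with profile proportional to $(\theta^\top\mathbf K\theta)^{-\nu-1}$. Build the smoother from

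$$L=-\nabla\cdot\big(m^{-2/(\nu+1)}\mathbf K\nabla\big),$$

with its natural conormal boundary conditions. Under Assumptions 1 and 2, $\alpha_n\to\alpha$ in probability, on every polygon and for errors of either type.

**Proof.** The map $x\mapsto(\det\mathbf K)^{1/4}\mathbf K^{-1/2}x$ preserves areas, the finite element matrices and both assumptions. It turns $\mathbf K$ into a multiple of the identity. We are thus in the setting of Section 2, with $k\propto m^{-2/(\nu+1)}$ and $Z$ of constant profile.

Since $m|\xi|^{-\nu-1}\propto\varrho^{-\nu-1}$, the limit in Lemma 3(a) is $\{c_1r_\nu(\varrho)\}^{1/2}$ for a constant $c_1>0$. Put $\psi=c_1\chi r_\nu$. Lemma 2 gives $\operatorname{Op}(\psi^{1/2}(\varrho))\simeq\psi^{1/2}(\Xi)$, so $|A-\psi(\Xi)|_1$ is negligible.

Choose a finite $p'>p$ with $1/p'>\nu-s$. By Lemma 2(c), $|\psi(\Xi)|_{p'}^{p'}\to\iint\psi(\varrho)^{p'}$, which is bounded uniformly in $\chi$. Lemma 3(b) and interpolation show that $|A-\psi(\Xi)|_p$ is negligible. Since $\psi(\Xi)$ is diagonal, both $V_n$ and $V_n^*$ differ negligibly from $\langle\psi(\Xi),B\rangle$.

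In case (C), this pairing equals $\sum_j|\psi^{1/2}(\Xi)\operatorname{Op}(g'_{jn})|_2^2$, where the $g'_{jn}$ are the factors of $B$ in Lemma 3(a). In case (I), it equals $|(J\sigma)(\psi\ell)^{1/2}(\Xi)|_2^2$. By Lemma 2, it converges in both cases to

$$\iint\psi(\varrho)\,\ell(\varrho)\,|\xi|^{-2\nu'-2}\,b\,dx\,d\xi .$$

As $\chi\uparrow1$, this increases to a finite positive number, which is therefore the common limit of $V_n$ and $V_n^*$. Proposition 2 completes the proof. $\square$

## 5. Examples

The values below are limits computed from the theorems, for $\alpha=0.05$.

*Heteroscedastic errors.* On the unit square, let $W(x)=x_1Z(x)$, with $Z$ an isotropic exponential field. Let the errors be of type (I), with $\sigma(x)=x_1$. The square is rational, so Theorem 1(b) gives $\kappa_n\to5/9$ and a limiting Type-I error of $0.14$. With $\sigma(x)=1-x_1$ we obtain $\kappa_n\to10/3$, and a limit below $0.001$.

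*Shared anisotropy.* Take the profiles of Theorem 2(b). Let $t^2$ be the ratio of the eigenvalues of $\mathbf K$, so that $t$ is the ratio of the correlation ranges, and put $u=(t+1/t)/2$. In a suitable angle $\varphi$, the form $\theta^\top\mathbf K\theta$ is proportional to $u+\sqrt{u^2-1}\cos2\varphi$. By Laplace's integral, the mean of its power $-\nu-1$ is the Legendre function $P_\nu(u)$. On an ergodic polygon, therefore,

$$\kappa_n\to\frac{P_\nu(u)P_{\nu'}(u)}{P_{\nu+\nu'+1}(u)} .$$

For two exponential fields, the limiting Type-I errors are as follows.

| Range ratio $t$ | 1 | 2 | 3 | 5 | $t\to\infty$ |
|---|---|---|---|---|---|
| Ergodic polygon, Laplacian penalty | 0.05 | 0.12 | 0.21 | 0.35 | 1 |
| Aligned rectangle of Theorem 3, Laplacian penalty | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |
| Any polygon, penalty of Theorem 4 | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |

Ergodic quadrilaterals are dense. So for $t=3$, an arbitrarily small displacement of the vertices of such a rectangle can change the limit from $0.05$ to $0.21$.

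## 6. Discussion

Under our assumptions, flipping in the eigenbasis protects against unknown spatial correlation, provided that the covariate or the errors have a constant profile. It does not protect against heteroscedasticity that is associated with the local variability of the covariate. Theorem 4 shows that the penalty matters for the validity of the test, as well as for the estimation of $f$. This gives a reason to use an anisotropic penalty, as the rainfall analysis of [11] does, when covariate and response share an orientation.

The results are asymptotic and come without rates. In particular, we have no bound on the sample size at which a nearly rectangular ergodic polygon begins to follow (9). When both $\mathcal Pa$ and $\mathcal Pb$ are nonconstant, we identify the limit only on the rectangles of Theorem 3; elsewhere we obtain bounds. The smoothing parameter and the penalty are deterministic, so generalized cross-validation and estimation of $m$, $\nu$ and $\mathbf K$ are not covered. Neither are uneven designs, several covariates, or fields smoother than Assumption 2 allows.
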